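# Learning assignment policies by counting halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency with a limited budget may want both to serve the applicants in most need and to measure whether its program works. Wilder and Welle (2025) reconcile these goals with an experimental design computed from dual variables fitted to a sample. Their main theorem bounds the sample size at which the design becomes nearly feasible and nearly optimal. We give a short, self-contained proof of this theorem. It rests on one observation: an assignment probability lies in a given interval exactly when the dual variables satisfy two linear inequalities. Counting the patterns of these inequalities controls the sampling error for all dual vectors at once, and weak duality finishes the proof. The argument needs no strong convexity estimate, implicit differentiation, net, or solution of the population dual. It also removes the dependence on the smallest variance proxy, and it guarantees near-feasibility without any bound on the duals.

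## 1 Introduction

Programs that ration a service often have to decide whom to serve before anyone knows how much the service helps. Serving only the neediest applicants leaves no comparable control group, while a uniform lottery ignores need. Wilder and Welle (2025) choose assignment probabilities that minimize the variance of a treatment effect estimate under constraints on targeting, budget, and fairness. They fit one dual variable per constraint to historical covariates, and use these numbers to compute a probability for each new applicant. Their main theorem (Proposition 3 of their paper) shows that this policy also performs well on the population.

This paper asks how little is needed to prove that guarantee. The original proof is a perturbation analysis. It bounds how quickly the policy changes with the duals, discretizes a box that contains the fitted duals, and then compares them with an optimal dual solution for the population.

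We show that the policy's sensitivity to the duals never has to be estimated. A strictly convex function of one variable has its minimum in an interval exactly when its slope is nonpositive at the left end and nonnegative at the right end. For a Lagrangian, both slopes are affine in the duals. Questions about the policy thus become questions about halfspaces, which can be settled by counting.

After reviewing related work, we set up the problem, state the guarantees, and compare them with the original. The whole proof is in Appendix A.

## 2 Related work

The model, the algorithm, and the theorem we reprove are due to Wilder and Welle (2025), and theirs is the only earlier proof we know. Lee et al. (2026) extend the design framework to priority queues. Rahimi et al. (2026) study dual methods for nonconvex constrained learning, with sample thresholds that depend on the distribution.

Fitting dual prices to a sample is also a standard approach in online allocation (Devanur and Hayes, 2009; Vee et al., 2010), and the arguments closest to ours come from that literature. Agrawal et al. (2014) count the accept-or-reject allocations that prices can induce by counting cells of a hyperplane arrangement. Hsu et al. (2016) and Dütting et al. (2024) prove uniform convergence over prices for indivisible goods. Teng and Wang (2026) combine uniform convergence of resource consumption with weak duality, which is also our outline. These arguments concern finitely many actions per individual, and Teng and Wang note that their dependence on the number of actions may prevent a direct application to continuous action sets. Our contribution is Lemma 1, which makes exact counting possible for a continuous assignment probability under nonlinear convex constraints.

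The remaining ingredients are classical. Locating a convex minimizer by the sign of a derivative is familiar from M-estimation (Huber, 1964), and replacing a function by the indicator of its subgraph is standard in empirical process theory (Pollard, 1984). Lemma 2 combines the usual recursion for hyperplane arrangements (see Buck, 1943) with the symmetrization of Vapnik and Chervonenkis (1971), using exponential moments as in Massart (2000). We prove each of these steps where it is used.

## 3 Methods

We first recall the optimization problem and algorithm of Wilder and Welle, and then give the finite-sample guarantees.

### 3.1 The constrained design problem

An individual has covariates $X\sim\mathbb P$, taking values in $\mathcal X$. A policy is a measurable map $p:\mathcal X\to I$, where $I=[\gamma,1-\gamma]$ and $0<\gamma<1/2$. Given variance proxies $a_0,a_1$, write

$$
f(t,x)=\frac{a_1(x)}{t}+\frac{a_0(x)}{1-t},\qquad V(p)=\mathbb E[f(p(X),X)].
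$$

The population problem is

$$
\min_p V(p)\quad\text{subject to}\quad \mathbb E[g_j(p(X),X)]\le c_j,\qquad j=1,\dots,J. \tag{1}
$$

Let $p^*$ be an optimal policy, and put $g=(g_1,\dots,g_J)$ and $c=(c_1,\dots,c_J)$. All functions are measurable. As in the original paper, each $g_j(\cdot,x)$ is convex, 1-Lipschitz, and takes values in $[0,1]$.

We assume only that $a_0,a_1$ are nonnegative and integrable, with $a_0+a_1>0$ everywhere. Then $f(\cdot,x)$ is strictly convex. This covers the original hypothesis $a_{\min}\le a_0,a_1\le a_{\max}$ whenever $a_{\min}>0$. For $a_{\min}=0$ the original bound is vacuous.

### 3.2 Computing policies from a sample

For a dual vector $\lambda\in[0,\infty)^J$, define

$$
L_\lambda(t,x)=f(t,x)+\lambda\cdot g(t,x),\qquad p_\lambda(x)=\operatorname*{argmin}_{t\in I}L_\lambda(t,x).
$$

The minimizer is unique by strict convexity. Given iid samples $X_1,\dots,X_n\sim\mathbb P$, the algorithm finds a maximizer $\widehat\lambda\ge0$ of the sample dual objective

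$$
D_n(\lambda)=\frac1n\sum_{i=1}^n\min_{t\in I}L_\lambda(t,X_i)-\lambda\cdot c \tag{2}
$$

and returns $\widehat p=p_{\widehat\lambda}$. Expectations involving $\widehat p$ are over a fresh $X$, with the sample held fixed.

### 3.3 Finite-sample guarantees

We begin with a guarantee that assumes nothing about the size of the duals.

**Proposition 1.** *Let $\eta>0$ and $\delta\in(0,1)$, and suppose that*

$$
n\ge\frac4{\eta^2}\left(J\log\frac{32}{\eta^2}+\log\frac1\delta\right).
$$

*Then, with probability at least $1-\delta$, every maximizer $\widehat\lambda$ of (2) satisfies*

$$
V(\widehat p)\le V(p^*)+\eta\|\widehat\lambda\|_1,\qquad \mathbb E[g_j(\widehat p(X),X)]\le c_j+\eta\quad(j=1,\dots,J).
$$

The duals enter only as the prices that convert error in the constraints into error in the objective. Bounding them gives the theorem of Wilder and Welle, with an explicit sample size.

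**Proposition 2.** *Suppose that, with probability at least $1-\delta_1$, the algorithm returns $\widehat\lambda$ with $\|\widehat\lambda\|_\infty\le d$. Let $\epsilon>0$, $\delta_2\in(0,1)$, and $B=\max\{1,Jd\}$. If*

$$
n\ge\frac{4B^2}{\epsilon^2}\left(J\log\frac{32B^2}{\epsilon^2}+\log\frac1{\delta_2}\right), \tag{3}
$$

*then, with probability at least $1-\delta_1-\delta_2$,*

$$
V(\widehat p)\le V(p^*)+\epsilon,\qquad \mathbb E[g_j(\widehat p(X),X)]\le c_j+\epsilon\quad(j=1,\dots,J).
$$

## 4 Results

**Recovering the original bound.** Wilder and Welle state the conclusion of Proposition 2 for

$$
n=O\!\left(\frac{J^3d^2}{\epsilon^2a_{\min}^2}\log\frac{Jd}{\epsilon\delta_2}\right). \tag{4}
$$

When $Jd\ge1$ and $\epsilon,\delta_2\le1/2$, the right side of (3) is at most

$$
18\,\frac{J^3d^2}{\epsilon^2}\log\frac{Jd}{\epsilon\delta_2}.
$$

For $a_{\min}\le1$ this gives (4), and improves it by the factor $a_{\min}^{-2}$. More generally, (3) gives (4) for all $\epsilon$ and $\delta_2$ whenever $Jd$ and $1/a_{\min}$ are bounded below by a fixed positive constant, with the logarithm read as at least 1. This convention is implicit in (4): Appendix B shows that the statement is false if either lower bound is dropped.

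**Comparing the proofs.** The table shows what becomes of each part of the original argument.

| Original proof | This proof |
|---|---|
| Compute a strong convexity constant, then bound $\partial p_\lambda/\partial\lambda$ by the implicit function theorem | Check the signs of two slopes (Lemma 1) |
| Restrict the duals to a box, bound its covering number, concentrate on a net, and transfer to points off the net | Count patterns and symmetrize, with no approximation (Lemma 2) |
| Introduce optimal population duals, apply complementary slackness to them, and split into cases by slack | Apply weak duality once (inequality (7)) |

Both proofs use the optimality conditions of the sample problem, which we derive for completeness. Our argument also applies directly to constraints that are not differentiable.

## 5 Discussion

The design generalizes because each individual's decision is a single number that minimizes a strictly convex function, and that function is affine in $J$ shared parameters. The amount of curvature plays no role. In practical terms, $O(J\eta^{-2}\log(1/\eta))$ samples keep every budget, targeting, and fairness constraint within $\eta$ at a fixed confidence level, even when demanding constraints make the duals large.

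We do not revisit the separate question of bounding $d$. Any valid bound can be substituted into Proposition 2. Lemma 1 relies on the decision being one-dimensional, so designs with several arms or queues would need a further argument.

## A Proofs

Write the population and sample constraint values, and their largest discrepancy, as

$$
h(\lambda)=\mathbb E[g(p_\lambda(X),X)],\qquad h^n(\lambda)=\frac1n\sum_{i=1}^n g(p_\lambda(X_i),X_i),\qquad \Delta=\sup_{\lambda\ge0}\|h^n(\lambda)-h(\lambda)\|_\infty.
$$

If $\lambda_k\to\lambda$, every limit point of $p_{\lambda_k}(x)$ minimizes $L_\lambda(\cdot,x)$ and so equals $p_\lambda(x)$. Hence $h^n$ is continuous, and so is $h$ by bounded convergence. All suprema below can therefore be restricted to rational $\lambda$, which makes them measurable.

**Lemma 1.** *For each $j$, $x$, and $u$, there are affine functions $\ell_1,\ell_2$ on $\mathbb R^J$ such that, for all $\lambda\ge0$,*

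$$
g_j(p_\lambda(x),x)\le u\quad\Longleftrightarrow\quad \ell_1(\lambda)\le0\ \text{ and }\ \ell_2(\lambda)\le0.
$$

*Proof.* The set $\{t\in I:g_j(t,x)\le u\}$ is closed and convex. If it is empty, take $\ell_1=\ell_2=1$. Otherwise it is an interval $[\alpha,\beta]$. The unique minimizer of the convex function $L_\lambda(\cdot,x)$ lies in this interval exactly when

$$
\partial_-L_\lambda(\alpha,x)\le0\quad\text{and}\quad\partial_+L_\lambda(\beta,x)\ge0.
$$

Here $\partial_-$ and $\partial_+$ are the left and right derivatives in $t$. The first condition is replaced by $0\le0$ if $\alpha=\gamma$, and likewise the second if $\beta=1-\gamma$. The derivatives $\partial_\pm L_\lambda=\partial_t f+\lambda\cdot\partial_\pm g$ are finite because $g$ is Lipschitz, and they are affine in $\lambda$. ∎

**Lemma 2.** *For every $\eta>0$, we have $\Pr(\Delta>\eta)\le(32/\eta^2)^J e^{-n\eta^2/4}$.*

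*Proof.* Since $\Delta\le1$, we may assume $\eta\le1$.

*Counting.* Let $N(m,k)$ be the largest number of true/false patterns that $m$ affine inequalities $\ell_i\le0$ can take on $\mathbb R^k$. Each pattern of the first $m-1$ inequalities holds on a convex set. The last inequality can split this set only if $\{\ell_m=0\}$ is a hyperplane that meets it. Thus $N(m,k)\le N(m-1,k)+N(m-1,k-1)$. Starting from $N(0,k)=N(m,0)=1$, induction gives

$$
N(m,k)\le\theta^{-k}(1+\theta)^m\qquad\text{for every }\theta\in(0,1]. \tag{5}
$$

*Symmetrization.* Let $Z_i=(X_i,U_i)$, where the $U_i$ are iid uniform on $[0,1]$ and independent of the sample. Let $(Z_1',\dots,Z_n')$ be an independent copy of $(Z_1,\dots,Z_n)$. Let $\mathcal W$ consist of the functions

$$
(x,u)\mapsto\pm\mathbf 1\{u<g_j(p_\lambda(x),x)\}
$$

for all $j$, all $\lambda$, and both signs. Averaging such an indicator over $u\in[0,1]$ returns $g_j(p_\lambda(x),x)$, so

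$$
n\Delta=\sup_{w\in\mathcal W}\mathbb E\Big[\sum_{i=1}^n\big(w(Z_i)-w(Z_i')\big)\,\Big|\,X_1,\dots,X_n\Big].
$$

Apply Jensen's inequality, and then insert independent uniform signs $\sigma_i\in\{-1,1\}$. The signs do not change the expectation, because exchanging $Z_i$ with $Z_i'$ preserves the joint law. We obtain

$$
\mathbb E\,e^{\eta n\Delta}\le\mathbb E\sup_{w\in\mathcal W}\exp\Big(\eta\sum_{i=1}^n\sigma_i\big(w(Z_i)-w(Z_i')\big)\Big).
$$

Condition on all the $Z_i$ and $Z_i'$. For each $j$, Lemma 1 shows that the indicators at these $2n$ points are determined by $4n$ affine inequalities in $\lambda$. The vector $(w(Z_i)-w(Z_i'))_{i\le n}\in\{-1,0,1\}^n$ therefore takes at most $2J\,N(4n,J)$ values. Bound the supremum by the sum over these values. Each term has mean at most $(\cosh\eta)^n\le e^{n\eta^2/2}$ over the signs, so Markov's inequality gives

$$
\Pr(\Delta>\eta)\le e^{-n\eta^2}\,\mathbb E\,e^{\eta n\Delta}\le 2J\,N(4n,J)\,e^{-n\eta^2/2}.
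$$

Finally, $2J\le2^J$, and (5) with $\theta=\eta^2/16$ gives $N(4n,J)\le(16/\eta^2)^Je^{n\eta^2/4}$. ∎

*Proof of Proposition 1.* By Lemma 2, $\Delta\le\eta$ with probability at least $1-\delta$. Work on this event, and let $\widehat\lambda$ be any maximizer of (2). It satisfies the usual optimality conditions

$$
h^n(\widehat\lambda)\le c,\qquad \widehat\lambda\cdot c\le\widehat\lambda\cdot h^n(\widehat\lambda). \tag{6}
$$

To verify them, take any $\nu\ge0$ and use $p_\nu(X_i)$ as a candidate in each minimum defining $D_n(\widehat\lambda)$. This gives

$$
0\le D_n(\widehat\lambda)-D_n(\nu)\le(\widehat\lambda-\nu)\cdot(h^n(\nu)-c).
$$

Choose $\nu=\widehat\lambda+se_j$, with $e_j$ the $j$th unit vector, and then $\nu=(1-s)\widehat\lambda$. Dividing by $s$ and letting $s\downarrow0$ yields (6).

The first condition in (6) gives $h_j(\widehat\lambda)\le c_j+\eta$ for every $j$, which is the claim about the constraints. For the objective, use in turn that $\widehat p$ minimizes $L_{\widehat\lambda}$ pointwise, that $p^*$ is feasible, and the second condition in (6):

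$$
V(\widehat p)+\widehat\lambda\cdot h(\widehat\lambda)\;\le\;\mathbb E[L_{\widehat\lambda}(p^*(X),X)]\;\le\;V(p^*)+\widehat\lambda\cdot c\;\le\;V(p^*)+\widehat\lambda\cdot h^n(\widehat\lambda). \tag{7}
$$

Hence $V(\widehat p)-V(p^*)\le\widehat\lambda\cdot\big(h^n(\widehat\lambda)-h(\widehat\lambda)\big)\le\eta\|\widehat\lambda\|_1$. ∎

*Proof of Proposition 2.* Apply Proposition 1 with $\eta=\epsilon/B$ and $\delta=\delta_2$. With probability at least $1-\delta_1-\delta_2$, its conclusions hold and $\|\widehat\lambda\|_1\le Jd\le B$. Both errors are then at most $\epsilon$. ∎

## B Additional results on the range of parameters

This appendix is not used in the proofs. It shows that (4) cannot hold with a constant that is uniform as $a_{\min}\to\infty$ or as $Jd\to0$.

Take $J=1$, $\gamma=0.1$, and $a_0=a_1=a$. Let $X$ be uniform on $\{0,0.2\}$, and set $g_1(t,x)=(t+x)/2$ and $c_1=0.2$. Then $p^*\equiv0.3$ and $\widehat p\equiv0.4-\bar X$, where $\bar X$ is the sample mean. Moreover,

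$$
\widehat\lambda=2a\big(\widehat p^{\,-2}-(1-\widehat p)^{-2}\big)\le50a.
$$

We may thus take $d=50a$ and $\delta_1=0$. The expression in (4) becomes $2500\,\epsilon^{-2}\log(50a/(\epsilon\delta_2))$.

**Large variance proxies.** Fix $\epsilon=\delta_2=0.2$ and let $a\to\infty$. With probability at least $1/4$, more than half of the $X_i$ equal $0.2$, so $\widehat p\le0.3-1/(10n)$. Since $\partial_tf(0.3,x)<-9a$, convexity then gives $V(\widehat p)-V(p^*)\ge9a/(10n)$. The guarantee therefore requires $n\ge4.5a$, whereas (4) grows only as $\log a$.

**Small duals.** Fix $\epsilon=0.04$, set $a=\epsilon\delta_2$, and let $\delta_2\to0$. With probability $2^{-n}$, every $X_i$ is zero and the constraint is violated by $0.05>\epsilon$. The guarantee therefore requires $n\ge\log_2(1/\delta_2)$, whereas (4) stays constant.
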